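# The Integrality Gap of the Deep-Discount Connected Facility Location LP Is at Most 9.5

Claude

*Autonomous unpublished manuscript*

**Abstract** We study metric connected facility location in which client demands reach open facilities over cables that obey economies of scale, and the open facilities are joined by a more expensive core cable. Friggstad, Rezapour, Salavatipour and Soto (Algorithmica 2019) proved that a flow-based formulation of the deep-discount version has integrality gap at most 234. For the same formulation and under the same assumptions, we lower the bound to 9.5. Our rounding is deterministic, runs in polynomial time, and does not use the path monotonicity constraints of the formulation. It gives a 9.5-approximation for the deep-discount version and a 19-approximation for the buy-at-bulk version. The best published ratios were $192+\epsilon$ and $192$.

**Keywords** Buy-at-bulk network design · Connected facility location · Integrality gap · LP rounding

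## 1 Introduction

A telecommunication operator typically builds two networks. An access network carries traffic from clients to switching sites, and a core network links these sites. Opening more sites shortens the access routes but makes the core more expensive. Since capacity is cheaper in bulk, it also pays to merge access routes early. We consider two standard models of this trade-off.

In both, the input is a complete graph $G=(V,E)$ with metric lengths $c_e\ge 0$, facilities $F\subseteq V$ with opening costs $\mu_i\ge0$, and clients $D\subseteq V$ with demands $d_j\in\mathbb Z_{>0}$. There are $K$ types of *access cable*, with costs $0\le\sigma_1<\dots<\sigma_K$ per unit length, and one *core cable*, with cost $M>\sigma_K$ per unit length. All data are rational.

A solution opens some facilities and joins them by a Steiner tree of core cable. It also builds a forest of access cables in which each client sends its demand along one path to an open facility. Demand may not travel on core cable. The goal is to minimize the sum of the opening, core and access costs. The two models differ in the access costs.

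- In the *buy-at-bulk* problem, BBCFL, a cable of type $k$ has capacity $u_k$, where $\sigma_1/u_1>\dots>\sigma_K/u_K$. Each edge needs enough cables to carry its flow.
- In the *deep-discount* problem, DDCFL, cables are uncapacitated. Sending $\ell>0$ units over edge $e$ on type $k$ costs $(\sigma_k+\delta_k\ell)c_e$, where $\delta_1>\dots>\delta_K\ge0$.

### Previous Work

Bley and Rezapour [2] gave a 192-approximation for BBCFL by random sampling. As noted in [7], it implies a $(192+\epsilon)$-approximation for DDCFL. Friggstad et al. [7] introduced the flow-based integer program (IP-DDCFL) and bounded its integrality gap by 234. To our knowledge these are the best published bounds.

With a single facility, BBCFL becomes the unsplittable single-sink buy-at-bulk problem. For this case Garg et al. [8] proved an integrality gap of $O(K)$, and Guha et al. [13] gave the first constant ratio. Talwar [17] obtained a constant integrality gap and a 216-approximation. The sampling method of Gupta et al. [14] led to the ratio 40.82 of Grandoni and Rothvoß [12]. Williamson and van Zuylen [18] and van Zuylen [19] showed how to derandomize algorithms of this kind with the help of an LP solution.

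When the facilities need not be connected, Zhao and Xiao [20] recently obtained a randomized 174-approximation, and Nematollahi and Vaz [16] gave an approximation scheme for splittable demands on trees. We do not treat that variant.

### Our Results

The program (IP-DDCFL) is recalled in Sect. 2.1. Its objective is the sum of the opening, core, fixed and routing costs. The assumptions above, in particular metric lengths and $M>\sigma_K$, hold throughout, as they do in [7].

**Theorem 1** *The integrality gap of* (IP-DDCFL) *is at most $19/2$. More precisely, a deterministic polynomial-time algorithm turns any rational solution of the LP relaxation, with costs $C^{\rm op},C^{\rm core},C^{\rm fixed},C^{\rm route}$, into a feasible integer solution of cost at most*
$$2\,C^{\rm op}+\tfrac{19}{2}\left(C^{\rm core}+C^{\rm fixed}+C^{\rm route}\right).$$
*The fractional solution need not satisfy the path monotonicity constraints.*

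**Corollary 2** *There is a deterministic $9.5$-approximation for DDCFL and a deterministic $19$-approximation for BBCFL.*

The ratio 19 improves on 40.82 even in the single-sink case.

The rounding in [7, 17] builds the network from the largest cable downward. We instead gather the demand into larger and larger lumps, following the scheme of [14]. We use three operations, each with a known ancestor:

- redistribution along a tree [14];
- merging along a minimum-cost matching [3, 9, 15];
- moving demand to a sample of the clients [14].

The derandomization is in the spirit of [18, 19], and the facilities are chosen as in Eisenbrand et al. [6].

Two further ingredients give the small constant. The first is a sampling inequality with prices (Lemma 4). It shows that demand can be moved to a sample without making later operations more expensive, so errors do not accumulate. The second is a rule for choosing the operations (Lemma 7). Earlier work chooses scales by geometric growth of either the cable costs [13, 17] or the rent-or-buy costs [10]. Our rule looks at both, and charges each operation to its own portion of the LP value.

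## 2 Buy-at-Bulk Connected Facility Location

We first recall the standard reduction from BBCFL to DDCFL (see [7]). Put $\delta_k=\sigma_k/u_k$. Suppose that cables of total cost $b$ per unit length carry $\ell>0$ units on an edge, and let $k$ be the largest type among them. Then $\sigma_k\le b$ and $\delta_k\ell\le b$, so the deep-discount cost is at most $2b$. Conversely, $\lceil \ell/u_k\rceil\sigma_k\le\sigma_k+\delta_k\ell$. Hence a $\rho$-approximation for DDCFL gives a $2\rho$-approximation for BBCFL.

### 2.1 IP Modeling of DDCFL

As in [7], a root facility $r$ is required to be open, and $D\cap F=\emptyset$. Each edge is replaced by two opposite arcs. The variables have the following meanings:

- $y_i$: facility $i$ is open;
- $h^j_i$: facility $i$ serves client $j$;
- $z_e$: edge $e$ has core cable;
- $x^k_e$: edge $e$ has access cable of type $k$;
- $f^j_{(u,v);k}$: client $j$ uses type $k$ on arc $(u,v)$.

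For $e=uv$ write $\bar f^j_{e;k}=f^j_{(u,v);k}+f^j_{(v,u);k}$. Let $g^j_I(v)$ be the inflow minus the outflow of client $j$ at $v$ on the types in $I\subseteq[K]$. Let $\delta(R)$ be the set of edges with exactly one end in $R$. The four costs are
$$C^{\rm op}=\sum_i\mu_iy_i,\quad C^{\rm core}=M\sum_ec_ez_e,\quad C^{\rm fixed}=\sum_{e,k}\sigma_kc_ex^k_e,\quad C^{\rm route}=\sum_{e,k,j}\delta_kc_ed_j\bar f^j_{e;k}.$$
The program (IP-DDCFL) minimizes their sum over $0/1$ variables subject to the following constraints, for every $j\in D$:
$$
\begin{aligned}
g^j_{[K]}(j)&\le-1 && &&(1)\\
g^j_{[K]}(v)&=0 && v\in V\setminus(F\cup\{j\}) &&(2)\\
g^j_{[K]}(i)&\le h^j_i\le y_i && i\in F &&(3)\\
\bar f^j_{e;k}&\le x^k_e && e\in E,\ k\in[K] &&(4)\\
\textstyle\sum_{i\in R\cap F}h^j_i&\le z(\delta(R)) && R\subseteq V\setminus\{r\} &&(5)\\
y_r&=1 && &&(6)\\
g^j_{[q,K]}(v)&\le0 && v\in V\setminus F,\ q\in[K] &&(7)\\
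g^j_{[q,K]}(i)&\le z(\delta(\{i\})) && i\in F\setminus\{r\},\ q\in[K]. &&(8)
\end{aligned}
$$
Constraints (7) and (8) are the *path monotonicity* constraints. The LP relaxation, with or without them, is solvable in polynomial time, since (5) can be separated by minimum cut computations.

### 2.2 Proof of Theorem 1

Fix a nonnegative rational solution of (1)–(6). From now on $C^{\rm op},C^{\rm core},C^{\rm fixed},C^{\rm route}$ denote its costs. We describe the algorithm first. Its individual operations are constructed and analyzed in Sect. 2.3.

#### 2.2.1 Rounding Algorithm

The algorithm has five phases.

**Preprocessing Phase**

*The cable function.* Let $\delta_0=\min_k(\sigma_k+\delta_k)$. As in [20], define
$$\varphi(t)=\min\Big\{\delta_0t,\ \min_{k\in[K]}(\sigma_k+\delta_kt)\Big\}\qquad(t\ge0).$$
For $t\ge1$ this is the least cost per unit length of carrying $t$ units. Every slope of $\varphi$ is at least $\delta_K$.

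The *cost* of a flow whose net amount on edge $e$ is $\ell_e\ge0$ is $\sum_ec_e\varphi(\ell_e)$. Since $\varphi$ is nondecreasing and subadditive, a sum of flows costs at most the sum of their costs.

*The LP profile.* For each nonempty $J\subseteq D$ let
$$\nu_J=\sum_{e,k}c_e\int_0^{x^k_e}\mathbf 1\big[\{j:\bar f^j_{e;k}>\theta\}=J\big]\,d\theta .$$
At most $K|E||D|$ of these numbers are nonzero. Write $d(J)=\sum_{j\in J}d_j$. By (4) and the bound $\varphi(t)\le\sigma_k+\delta_kt$,
$$\sum_J\nu_J\,\varphi(d(J))\le C^{\rm fixed}+C^{\rm route},\qquad L:=\sum_J\nu_J\,d(J)=\sum_{e,k,j}c_ed_j\bar f^j_{e;k}.\tag{9}$$
Put $\zeta=\sum_ec_ez_e$. For $t\ge0$ and $S\subseteq D$ define
$$A(t)=\zeta t+\sum_J\nu_J\min\{d(J),t\},\qquad \Lambda(S)=\zeta+\sum_{J:\,J\cap S\ne\emptyset}\nu_J .$$
Lemma 1 will show that a minimum spanning tree on $S\cup\{r\}$ has length at most $2\Lambda(S)$.

Both $\varphi$ and $A$ are concave, nondecreasing and piecewise linear. Both vanish at $0$ and are linear on $[0,1]$. If either is identically zero, we open only $r$, send all demand to it at no cost along a minimum spanning tree on $D\cup\{r\}$, and go to the clean-up at the end of the algorithm. So assume that both are positive on $(0,\infty)$, and set
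$$P(t)=\frac{\varphi(t)A(t)}{t}.$$

*Loads and prices.* A *load* is a vector $w\in\mathbb Q_{\ge0}^D$. It is *$s$-even* if all its entries are integer multiples of $s$. A flow *moves $w$ to $w'$* if its net outflow is $w_j-w'_j$ at each client $j$ and zero at each vertex outside $D\cup\{r\}$. The root may absorb or supply flow.

A *price* is a function on loads of the form
$$\Psi(w)=\kappa+\sum_{j\in\operatorname{supp}w}\gamma_j+\sum_j\beta_jw_j,$$
with nonnegative coefficients. Its *value at level $s>0$* is
$$\langle\Psi\rangle_s=\kappa+\sum_jd_j\left(\gamma_j/s+\beta_j\right).$$
A price will bound the cost of completing a solution from $w$. Its value bounds $\mathbb E\,\Psi(w)$ for any random load with $\mathbb E\,w_j\le d_j$ and $\Pr[w_j>0]\le d_j/s$. Thus the level $s$ plays the role of the lump size.

We use two constructions. First, the price
$$\Lambda_s(w)=\zeta+\sum_{J:\,d(J)>s}\nu_J+\sum_{j\in\operatorname{supp}w}\ \sum_{J\ni j:\,d(J)\le s}\nu_J$$
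satisfies
$$\Lambda(\operatorname{supp}w)\le\Lambda_s(w),\qquad\langle\Lambda_s\rangle_s=A(s)/s.\tag{10}$$
Second, for a price $\Psi$ let $\Psi^{[t]}(w)=\kappa+\sum_j(\gamma_j/t+\beta_j)w_j$. This price is affine in $w$, and
$$\Psi(w)\le\Psi^{[t]}(w)\ \text{ for $t$-even }w,\qquad\langle\Psi^{[t]}\rangle_s=\langle\Psi\rangle_t\ \text{ for all }s.\tag{11}$$

*Steps.* A *step from $s$ to $t$ of cost $\Gamma$* consists of two deterministic polynomial-time procedures.

1. Given a price $\Psi'$, the first computes a price $\Psi$ with $\langle\Psi\rangle_s\le\Gamma+\langle\Psi'\rangle_t$.
2. Given also a load $w$, the second computes a load $w'$ and a flow moving $w$ to $w'$ whose cost is at most $\Psi(w)-\Psi'(w')$.

In a *restricted* step, the second procedure has to work only for $s$-even $w$. A step is *rounding* if $w'$ is always $t$-even. Consecutive steps compose and their costs add, provided that each restricted step receives an even load.

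**Facility Selection Phase** We choose a top level $T$, candidate facilities $O$, and a final price $\Psi_{\rm fin}$.

If $\delta_K=0$, let $T$ be the least number with $\varphi(T)=\sigma_K$. Set $O=\{r\}$ and $\Psi_{\rm fin}=\mu_r+2\sigma_K\Lambda_T$.

If $\delta_K>0$, define $T$ by $\varphi(T)=5M/3$. Consider the uncapacitated facility location instance with demands $\frac{8M}{3T}d_j$ and opening costs $\mu$, except that $r$ is free. Chudak and Shmoys [4] give a deterministic polynomial-time algorithm for metric instances with demands, whose cost is at most $1+2/e<2$ times the optimum of the standard LP relaxation. Let $O$ be its output together with $r$. Choose a line $\bar\sigma+\bar\delta t\ge\varphi(t)$ with $\bar\sigma,\bar\delta\ge0$ and equality at $T$, and set
$$\Psi_{\rm fin}(w)=\mu(O)+2M\Lambda_T(w)+\sum_{j\in\operatorname{supp}w}(M+\bar\sigma+\bar\delta w_j)\,c(j,O).$$

**Pricing Phase** Starting from $T$, apply Lemma 7 repeatedly until the level is at most $1$. This gives levels $T=t_n>\dots>t_0$ with $t_0\le1$, where possibly $n=0$. For each $i\ge1$ it also gives a bit $e_i$ and two versions of a step from $t_{i-1}$ to $t_i$, one restricted and one not. Both are rounding if $e_i=1$.

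Put $e_0=0$, and use the restricted version of step $i$ exactly when $e_{i-1}=1$. Set $\Psi_n=\Psi_{\rm fin}$, and compute $\Psi_{n-1},\dots,\Psi_0$ by the first procedures of the steps.

**Access Network Phase** Starting from the load $d$, run the second procedures of steps $1,\dots,n$ and add up their flows. Let $w$ be the last load.

**Core Network Phase** Compute a minimum spanning tree on $\operatorname{supp}w\cup\{r\}$, and open $r$.

If $\delta_K=0$, send $w$ to $r$ along this tree. No core cable is needed.

If $\delta_K>0$, then for each $j\in\operatorname{supp}w$ open a nearest facility $o_j\in O$ and send $w_j$ along the edge $jo_j$. The tree and the edges $jo_j$ form a connected graph. Install core cable on a spanning tree of that graph.

*Clean-up.* Finally, turn the total flow into an access forest by Lemma 9.

### 2.3 Analysis

We begin with three consequences of the LP constraints.

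**Lemma 1** *Let $S\subseteq D$.*

(a) *A minimum spanning tree on $S\cup\{r\}$ has length at most $2\Lambda(S)$.*

(b) *Whichever of $S$ and $S\cup\{r\}$ has even size has a perfect matching of length at most $\Lambda(S)$.*

(c) *If real numbers $(\rho_j)_{j\in S}$ satisfy $\rho_j\le c_{jr}$, and $\rho_i+\rho_j\le c_{ij}$ for $i\ne j$, then $\sum_{j\in S}\rho_j\le\Lambda(S)$.*

*Proof* Assume $S\neq\emptyset$ and let $\xi_e=z_e+\sum_k\max_{j\in S}\bar f^j_{e;k}$. Then $\sum_ec_e\xi_e=\Lambda(S)$. Suppose that $R$ contains some $j\in S$ but not $r$. By (1)–(3) and (5),
$$-\sum_{e\in\delta(R)}\sum_k\bar f^j_{e;k}\ \le\ \sum_{v\in R}g^j_{[K]}(v)\ \le\ -1+z(\delta(R)).$$
Hence $\xi(\delta(R))\ge1$.

(a) The vector $\xi$ is feasible for the undirected cut relaxation of the Steiner tree problem with terminals $S\cup\{r\}$. In a metric, a minimum spanning tree on the terminals has length at most twice the value of this relaxation [11].

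(b) Let $N$ be the set of even size. By Edmonds and Johnson [5], a shortest perfect matching of $N$ in a metric has length at most $\sum_ec_e\xi_e$, provided that $\xi\ge0$ and $\xi(\delta(R))\ge1$ whenever $|R\cap N|$ is odd. Both sides of such a cut meet $N$. So the side without $r$ meets $S$, and the condition holds.

(c) This is the usual moat packing argument. Discard the $j$ with $\rho_j\le0$, and put $b_j(v)=\max\{0,\rho_j-c_{jv}\}$. For $0\le\theta<\rho_j$, the set $\{v:b_j(v)>\theta\}$ contains $j$ but not $r$. Integrating over $\theta$ gives
$$\rho_j\le\sum_{uv\in E}\xi_{uv}|b_j(u)-b_j(v)|.$$
It remains to check that $\sum_j|b_j(u)-b_j(v)|\le c_{uv}$. The functions $b_j$ are 1-Lipschitz and have disjoint supports. So the only nontrivial case has $b_i(u)>0$ and $b_j(v)>0$ with $i\ne j$. There the sum equals $\rho_i+\rho_j-c_{iu}-c_{jv}\le c_{ij}-c_{iu}-c_{jv}\le c_{uv}$. □

We now construct the three kinds of step.

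**Lemma 2** (Tree step) *For $0<s<t$ there is a rounding step from $s$ to $t$ of cost $2\varphi(t/2)A(s)/s$.*

*Proof* Set $\Psi=2\varphi(t/2)\Lambda_s+\Psi'^{[t]}$. By (10) and (11) it has the required value.

Given $w$, take a minimum spanning tree on $\operatorname{supp}w\cup\{r\}$ and root it at $r$. List its clients in preorder and give them consecutive half-open intervals of lengths $w_j$. Choose $\theta\in[0,t)$ uniformly. Let $w'_j$ be $t$ times the number of points of $\theta+t\mathbb Z$ in the interval of $j$, with $w'_j=0$ outside $\operatorname{supp}w$. Then $w'$ is $t$-even and $\mathbb E\,w'=w$. By (11), $\mathbb E\,\Psi'(w')\le\Psi'^{[t]}(w)$.

Move $w$ to $w'$ along the tree. The clients below an edge occupy one interval, of length $(m+\eta)t$ with $m$ an integer and $0\le\eta<1$. This interval contains $m+1$ points with probability $\eta$, and $m$ points otherwise. So the expected amount on the edge is $2\eta(1-\eta)t\le t/2$. By concavity, Lemma 1(a) and (10), the expected cost of the flow is at most $2\varphi(t/2)\Lambda_s(w)$.

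Thus the cost of the flow plus $\Psi'(w')$ is at most $\Psi(w)$ in expectation. There are $O(|D|)$ different outcomes, and we take the best. □

**Lemma 3** (Matching step) *For $s>0$ there is a restricted rounding step from $s$ to $2s$ of cost $P(s)$.*

*Proof* Set $\Psi=\varphi(s)\Lambda_s+\Psi'^{[2s]}$, which has the required value. Given an $s$-even load $w$, let $S$ be the set of clients with $w_j/s$ odd. Compute a shortest matching as in Lemma 1(b).

Along each matching edge, send $s$ units toward the end with the smaller coefficient in $\Psi'^{[2s]}$. Here $r$ has coefficient zero and ties are arbitrary. The resulting load $w'$ is $2s$-even, so
$$\Psi'(w')\le\Psi'^{[2s]}(w')\le\Psi'^{[2s]}(w).$$
The flow costs at most $\varphi(s)\Lambda(S)\le\varphi(s)\Lambda_s(w)$. □

The third step rests on the next inequality. Its point is that the numbers $\beta_j$ appear on the right with coefficient one.

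**Lemma 4** *Let $\lambda,\tau>0$, let $m_j,\beta_j\ge0$ for $j\in D$, and put $\beta_r=0$. Let $S$ contain each client $j$ independently with probability $p_j=m_j/(m_j+\tau)$. Then*
$$\sum_jm_j\,\mathbb E\min_{i\in S\cup\{r\}}(\lambda c_{ji}+\beta_i)\ \le\ \sum_jm_j\beta_j+2\lambda\tau\,\mathbb E\,\Lambda(S).$$

*Proof* Define $\rho_j$ by
$$\beta_j+2\lambda\rho_j=\min_{i\in(S\setminus\{j\})\cup\{r\}}(\lambda c_{ji}+\beta_i).$$
It is independent of the event $j\in S$. The minimum in the statement is at most $\beta_j$ if $j\in S$, and equals $\beta_j+2\lambda\rho_j$ otherwise. Since $m_j(1-p_j)=\tau p_j$, the left side exceeds $\sum_jm_j\beta_j$ by at most
$$2\lambda\sum_jm_j(1-p_j)\,\mathbb E\rho_j=2\lambda\tau\sum_jp_j\,\mathbb E\rho_j=2\lambda\tau\,\mathbb E\sum_{j\in S}\rho_j .$$

For distinct $i,j\in S$ we have $\beta_j+2\lambda\rho_j\le\lambda c_{ij}+\beta_i$, and the same with $i$ and $j$ exchanged. Adding the two gives $\rho_i+\rho_j\le c_{ij}$. Taking $i=r$ in the definition gives $\rho_j\le c_{jr}/2$. Now apply Lemma 1(c). □

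**Lemma 5** (Sampling step) *For $0<s<t$ there is a step from $s$ to $t$ of cost $2\varphi(s)A(t)/s$. There is also a restricted step of cost $2(1-s/t)\varphi(s)A(t)/s$.*

*Proof* Let $\lambda=\varphi(s)/s$, let $\Psi'$ have coefficients $\kappa,\gamma,\beta$, and put $\beta_r=0$. For $S\subseteq D$, let $i_j\in S\cup\{r\}$ minimize $\lambda c_{ji}+\beta_i$, with ties broken in a fixed order.

Both steps choose a set $S$ and send each $w_j$ directly to $i_j$. Suppose that $\varphi(w_j)\le\bar\sigma+\bar\delta w_j$ for all $j\in\operatorname{supp}w$. Then the cost of the flow plus $\Psi'(w')$ is at most
$$\Xi(w,S)=\kappa+\sum_{i\in S}\gamma_i+\sum_{j\in\operatorname{supp}w}\big((\bar\sigma+\bar\delta w_j)\,c_{ji_j}+w_j\beta_{i_j}\big).$$

If $S$ has a product distribution, the distribution of $i_j$ can be computed exactly, because $i_j$ is the first available vertex in a fixed list. So the method of conditional expectations finds a set $S$ with $\Xi(w,S)\le\mathbb E\,\Xi(w,S)$. It remains to bound this expectation by a suitable price.

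*The unrestricted step.* Let $\bar\sigma,\bar\delta\ge0$ define a line that lies above $\varphi$ and touches it at $s$, so that $\bar\sigma/s+\bar\delta=\lambda$. Sample as in Lemma 4 with $m=d$ and $\tau=t$. This distribution does not depend on $w$, so $\Psi(w)=\mathbb E\,\Xi(w,S)$ is a price.

Since $p_j\le d_j/t$, (10) gives $\mathbb E\,\Lambda(S)\le A(t)/t$. By Lemma 4,
$$\langle\Psi\rangle_s=\kappa+\sum_jp_j\gamma_j+\sum_jd_j\,\mathbb E(\lambda c_{ji_j}+\beta_{i_j})\le\langle\Psi'\rangle_t+2\lambda A(t).$$

*The restricted step.* Set $\Psi=\Psi'^{[t]}+2\lambda(t-s)\Lambda_t^{[t]}$. By (10) and (11) it has the required value.

If $w$ is $s$-even, each positive $w_j$ is at least $s$. So we may take $\bar\sigma=0$ and $\bar\delta=\lambda$. Sample as in Lemma 4 with $m=w$ and $\tau=t-s$. Then $p_j\le w_j/t$, and hence $\mathbb E\,\Lambda(S)\le\Lambda_t^{[t]}(w)$. Lemma 4 now gives $\mathbb E\,\Xi(w,S)\le\Psi(w)$. □

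Next we spread the LP value over the levels. Define
$$H(t)=\int_0^t\varphi'A'\,d\tau=\zeta\varphi(t)+\sum_J\nu_J\,\varphi(\min\{d(J),t\}),\tag{12}$$
where $\varphi'$ and $A'$ are derivatives. For $s<t$ put
$$X(s,t)=\int_s^t\varphi'A'\,d\tau,\qquad Y(s,t)=\int_s^t(\varphi-\tau\varphi')(A-\tau A')\,\frac{d\tau}{\tau^2}.$$
Both integrands are nonnegative, and their difference is the derivative of $P$. Hence $X-Y=P(t)-P(s)$.

We use two budget functions. The larger one, $\Phi_1$, is for levels at which the load is known to be even:
$$\Phi_0=\tfrac{19}{2}H-\tfrac{11}{2}P,\qquad\Phi_1=\tfrac{19}{2}H-5P=\Phi_0+\tfrac12P.$$
Their increments are
$$\Phi_0(t)-\Phi_0(s)=4X+\tfrac{11}{2}Y,\qquad\Phi_1(t)-\Phi_1(s)=\tfrac92X+5Y.\tag{13}$$
Both functions tend to $0$ at $0$, so $0\le\Phi_0\le\Phi_1$.

**Lemma 6** *For $0<s<t$,*
$$X\ge\frac{(\varphi(t)-\varphi(s))(A(t)-A(s))}{t-s},\qquad Y\ge\frac{\left(\frac{\varphi(s)}s-\frac{\varphi(t)}t\right)\left(\frac{A(s)}s-\frac{A(t)}t\right)}{\frac1s-\frac1t},\tag{14}$$
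*with equality if both functions are affine on $[s,t]$. Consequently, for $p,q\ge0$, $\varepsilon=s/t$ and $\varrho=\varphi(s)/\varphi(t)$,*
$$pX+qY\ge\min\{p(1-\varrho),\,q(\varrho-\varepsilon)\}\cdot\frac{\varphi(t)A(s)}s.\tag{15}$$
*The same holds with $\varphi$ and $A$ exchanged.*

*Proof* The functions $\varphi'$ and $A'$ are both nonincreasing. The functions $\varphi-\tau\varphi'$ and $A-\tau A'$ are both nondecreasing. So (14) is Chebyshev's integral inequality for the measures $d\tau$ and $d\tau/\tau^2$.

Let $a_0+a_1\tau$ be the chord of $A$ on $[s,t]$, so that $a_0,a_1\ge0$. Then (14) reads
$$X\ge a_1(1-\varrho)\varphi(t),\qquad Y\ge(a_0/s)(\varrho-\varepsilon)\varphi(t).$$
Since $a_1+a_0/s=A(s)/s$, inequality (15) follows. □

The next lemma chooses the steps. If $\varphi$ grows slowly we use a tree, and if $A$ grows slowly we sample. In the remaining case we may also use matchings.

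**Lemma 7** *For every $t>0$ one can find $s\le t/8$ and $e\in\{0,1\}$ for which there are*

- *a step from $s$ to $t$ of cost at most $\Phi_e(t)-\Phi_0(s)$, and*
- *a restricted step from $s$ to $t$ of cost at most $\Phi_e(t)-\Phi_1(s)$.*

*If $e=1$, both steps are rounding.*

*Proof* Write $\varepsilon=s/t$. Any one of the following conditions suffices:
$$2\varphi(t)A(s)/s\le\Phi_1(t)-\Phi_1(s);\tag{T}$$
$$\max\Big\{2,\ 2-2\varepsilon+\frac{A(s)}{2A(t)}\Big\}\frac{\varphi(s)A(t)}s\le\Phi_0(t)-\Phi_0(s);\tag{S}$$
$$t=8s\quad\text{and}\quad\tfrac32P(s)+P(2s)+P(4s)\le\Phi_1(t)-\Phi_1(s).\tag{M}$$

To see this, recall that $\Phi_1(s)=\Phi_0(s)+P(s)/2$.

- Under (T), take $e=1$ and use the tree step for both versions.
- Under (S), take $e=0$ and use the two sampling steps.
- Under (M), take $e=1$. The unrestricted version is a tree step to $2s$ followed by two matching steps, at cost $2P(s)+P(2s)+P(4s)$. The restricted version is three matching steps, at cost $P(s)+P(2s)+P(4s)$.

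Let $s_i=(t/8)(43/44)^i$ for $i\ge0$. By concavity, $\varphi(s_{i+1})\ge\frac{43}{44}\varphi(s_i)$, and likewise for $A$.

*Case 1: $\varphi(t/8)\ge\frac{21}{40}\varphi(t)$.* Let $s$ be the first $s_i$ for which $\varrho=\varphi(s)/\varphi(t)$ is at most $5/9$. Since $\frac{43}{44}\cdot\frac59>\frac{21}{40}$, we have $\varrho\ge\frac{21}{40}\ge\frac25+\varepsilon$. Hence $\frac92(1-\varrho)\ge2$ and $5(\varrho-\varepsilon)\ge2$. Condition (T) follows from (13) and (15).

*Case 2: $A(t/8)\ge\frac{43}{88}A(t)$.* Put $\varrho=A(s)/A(t)$. At $s=s_0$ we have $\varrho/(1+\varepsilon)\ge43/99$. Let $s$ be the first $s_i$ for which this ratio is at most $4/9$. Then
$$\tfrac{43}{99}(1+\varepsilon)\le\varrho\le\tfrac49(1+\varepsilon).$$
As $\varepsilon\le1/8$, these bounds imply $\varrho\le\frac12$, $\varrho\ge\frac4{11}+\varepsilon$ and $\varrho\ge\frac25+\frac7{10}\varepsilon$. Together with $\varrho\le\frac49(1+\varepsilon)$, these are exactly the four inequalities in
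$$\min\{4(1-\varrho),\ \tfrac{11}2(\varrho-\varepsilon)\}\ge\max\{2,\ 2-2\varepsilon+\varrho/2\}.$$
Condition (S) follows from (13) and the exchanged form of (15).

*Case 3: neither holds.* Take $s=t/8$. Conditions (T), (S) and (M) are unchanged if we rescale the argument, $\varphi$ or $A$. So assume $s=1$, $t=8$ and $\varphi(1)=A(1)=1$. Put
$$u=\varphi(8)>\tfrac{40}{21},\qquad v=A(8)>\tfrac{88}{43}.$$

By (14), $X\ge(u-1)(v-1)/7$ and $Y\ge(8-u)(8-v)/56$. Since $v>2$, the maximum in (S) equals $2$. Substituting in (13), we find that (T) holds if $Q_T\ge0$ and that (S) holds if $Q_S\ge0$, where
$$Q_T=41uv-188u-76v+356,\qquad Q_S=75uv-152u-376v+768.$$

We claim that (M) holds if $Q_M\ge0$, where
$$Q_M=5uv-12u-12v+32.$$
More precisely, we claim that
$$N:=8\left(\tfrac92X+5Y-\tfrac32P(1)-P(2)-P(4)\right)\ \ge\ Q_M.\tag{16}$$

Replace $\varphi$ and $A$ by their piecewise linear interpolants at $0,1,2,4,8$. This preserves $u$, $v$, $P(1)$, $P(2)$ and $P(4)$. By (14) on $[1,2]$, $[2,4]$ and $[4,8]$, it does not increase $X$ or $Y$.

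On $[0,8]$, each interpolant is a convex combination of the functions $\min\{\tau,a\}$ with $a\in\{1,2,4,8\}$. Both sides of (16) are affine in $\varphi$ for fixed $A$, and vice versa. So it suffices to take $\varphi=\min\{\tau,a\}$ and $A=\min\{\tau,b\}$, and by symmetry we may assume $a\le b$. Then $u=a$, $v=b$, $X=a-1$ and $Y=a-ab/8$. The ten cases are:

| $(a,b)$ | (1,1) | (1,2) | (1,4) | (1,8) | (2,2) | (2,4) | (2,8) | (4,4) | (4,8) | (8,8) |
|---|---|---|---|---|---|---|---|---|---|---|
| $N$ | 17 | 6 | −8 | −28 | 60 | 32 | −8 | 128 | 48 | 192 |
| $Q_M$ | 13 | 6 | −8 | −36 | 4 | 0 | −8 | 16 | 48 | 160 |

This proves (16).

Finally, suppose that $Q_M<0$. Since $5Q_M=(5u-12)(5v-12)+16$, one of $u$ and $v$ is less than $12/5$. Direct expansion gives
$$(12-5u)\,Q_T+(41u-76)\,Q_M=4\,(112u^2-453u+460),$$
$$(12-5v)\,Q_S+(75v-152)\,Q_M=4\,(245v^2-1032v+1088).$$
The two quadratics in parentheses have discriminants $-871$ and $-1216$, so they are positive. The coefficients of $Q_M$ are positive by the lower bounds on $u$ and $v$. Therefore $u<12/5$ implies $Q_T>0$, and $v<12/5$ implies $Q_S>0$. So one of (T), (S) and (M) holds. □

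The unused part of the budget at level $T$ pays for the last phase.

**Lemma 8** *The facilities, core cable and flow added in the core network phase cost at most $\Psi_{\rm fin}(w)$. Moreover,*
$$\langle\Psi_{\rm fin}\rangle_T+\Phi_1(T)\le2C^{\rm op}+\tfrac{19}2\left(C^{\rm core}+C^{\rm fixed}+C^{\rm route}\right).$$

*Proof* The tree on $\operatorname{supp}w\cup\{r\}$ has length at most $2\Lambda_T(w)$, by Lemma 1(a) and (10). The first claim then follows from the definition of $\Psi_{\rm fin}$, using $\varphi\le\sigma_K$ when $\delta_K=0$.

Suppose that $\delta_K=0$. The left side of the inequality is $\mu_r+\frac{19}2H(T)-3P(T)$. By (6), $\mu_r\le C^{\rm op}$. By (9) and (12), $H(T)\le\sigma_K\zeta+C^{\rm fixed}+C^{\rm route}$. Since $\sigma_K\zeta\le M\zeta=C^{\rm core}$, the inequality follows.

Now suppose that $\delta_K>0$. Sum the LP flow of client $j$ over the cable types, and decompose it into cycles and source-to-sink paths. By (1)–(3), the paths starting at $j$ carry at least one unit and end at facilities, and at most $y_i$ units end at $i$. Scale these paths down to one unit.

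Doing this for all clients gives a fractional solution of the facility location instance. By (9) and the triangle inequality, it costs at most $C^{\rm op}-\mu_r+\frac{8M}{3T}L$. Since $(M+\bar\sigma)/T+\bar\delta=\frac{8M}{3T}$,
$$\langle\Psi_{\rm fin}\rangle_T=\mu(O)+\frac{2MA(T)}T+\frac{8M}{3T}\sum_jd_j\,c(j,O)\le2C^{\rm op}+\frac{2MA(T)}T+\frac{16M}{3T}L.$$

Add $\Phi_1(T)=\frac{19}2H(T)-\frac{25M}{3T}A(T)$, and replace $16$ by $19$. This gives
$$\langle\Psi_{\rm fin}\rangle_T+\Phi_1(T)\le2C^{\rm op}+\frac{19}2\left[H(T)+\frac{2M}{3T}\big(L-A(T)\big)\right].$$
By (12) and $\varphi(T)=5M/3$, the bracket equals
$$M\zeta+\sum_J\nu_J\left(\varphi(\min\{d(J),T\})+\frac{2M}{3T}\max\{0,d(J)-T\}\right).$$

We have $\delta_KT\ge\varphi(T)-\sigma_K\ge2M/3$. So every slope of $\varphi$ is at least $\frac{2M}{3T}$, and the coefficient of $\nu_J$ is at most $\varphi(d(J))$. Now apply (9). □

The clean-up is the standard uncrossing argument for concave costs (see [1]). We include it to verify that the output satisfies (7) and (8).

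**Lemma 9** *Let $F_0\ni r$ be a set of open facilities joined by a core tree. Suppose that a flow has net outflow $d_j$ at each client $j$ and zero at each vertex outside $D\cup F_0$. Then one can find in polynomial time an access forest that costs at most as much as the flow. Together with $F_0$ and the core tree, it gives a feasible solution of* (IP-DDCFL).

*Proof* Contract $F_0$ to one vertex. While the support of the flow contains an undirected cycle, possibly a loop or two parallel edges, push flow around it until some edge becomes empty. If all its edges point the same way, push against them. Otherwise, the cost is concave in the amount pushed until an edge empties, so one of the two directions does not increase it.

Undo the contraction. The support is now a forest with at most one open facility in each component. Since demands are positive, every client's component has one. Each edge therefore carries, toward that facility, the total demand below it. This amount is a positive integer $\ell$. Install the cheapest cable type for $\ell$, taking the least index in a tie. Its cost per unit length is $\varphi(\ell)$.

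Constraints (1)–(6) clearly hold. Along a client's path the amounts do not decrease. Since $\delta_1>\dots>\delta_K$, neither do the chosen types. Hence $g^j_{[q,K]}(v)\le0$, except at the facility $i$ serving $j$, where it is at most $1$. If $i\ne r$, a core edge is incident to $i$. So (7) and (8) hold. □

We can now bound the total cost. By the definition of a step and Lemmas 8 and 9, the solution costs at most $\Psi_0(d)$. Since $d_j\ge1\ge t_0$, we have $\Psi_0(d)\le\langle\Psi_0\rangle_{t_0}$. By Lemma 7,
$$\langle\Psi_0\rangle_{t_0}\le\langle\Psi_{\rm fin}\rangle_T+\sum_{i=1}^n\big(\Phi_{e_i}(t_i)-\Phi_{e_{i-1}}(t_{i-1})\big)\le\langle\Psi_{\rm fin}\rangle_T+\Phi_1(T).$$
Lemma 8 gives the bound in Theorem 1.

It remains to check the running time. The number $T$ is rational and has polynomial size. The algorithm applies Lemma 7 only with $t>1$. In Cases 1 and 2 we have $\varrho\ge2/5$, which forces $s\ge2/5$ because $\varphi$ and $A$ are linear on $[0,1]$. In Case 3 we have $s>1/8$. So every level has the form $T\,8^{-a}(43/44)^b$ with $a+b=O(\log(T+2))$, and there are $O(\log(T+2))$ steps.

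Each step forms the new price coefficients as affine combinations of the old ones. The multipliers have polynomial size and a common denominator of polynomial size. Each new load entry is a sum of old entries or a multiple of the new level, and the total load grows by at most that level. Hence all numbers keep polynomial size. This completes the proof of Theorem 1.

*Proof of Corollary 2* If a vertex is both a client and a facility, split it into two vertices at distance zero, and merge them again before the clean-up. For each $r\in F$, solve the LP given by (1)–(6) and round the solution. Return the cheapest result. When $r$ is open in an optimal DDCFL solution, the LP value is at most the optimum, so the ratio is at most $19/2$. The reduction at the start of Sect. 2 gives the ratio $19$ for BBCFL. □

## 3 Conclusions

We have shown that the integrality gap of (IP-DDCFL) is at most 9.5, with or without path monotonicity. The gap is at least 2, by the usual Steiner tree example. Take the metric of a cycle with $n$ unit edges, let $r$ be the only facility, and make all other vertices clients. With one cable type, $\sigma_1=1$ and $\delta_1=0$, the LP pays at most $n/2$, while every integer solution pays at least $n-1$.

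The true value remains open, and we do not claim that the constants in Lemma 7 are the best possible. It would also be interesting to round a capacitated formulation of BBCFL directly, avoiding the factor 2 lost in the reduction to DDCFL.
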